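# SUMMABLE STEP SIZE INCREMENTS DO NOT SUFFICE: A RESOLVENT METHOD WITH NONINCREASING VISCOSITY WEIGHTS AND UNIFORMLY CONTINUOUS OPERATORS IN $\ell^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's double inertial resolvent method seeks a common solution of a mixed variational inequality and a hierarchical fixed point problem. Its step size may grow by summable increments $\tau_n$. We ask whether these can be chosen so that the method converges for all monotone, uniformly continuous operators. When the viscosity weights $\alpha_n$ are nonincreasing, the answer is no: for every admissible choice of parameters there is a uniquely solvable problem in $\ell^2$ whose iterates do not converge even weakly. We also locate the size of increments needed by a safeguarded version without line search. It converges strongly in every Hilbert space if $\tau_n/\alpha_n\to\infty$, and it can diverge if $\tau_n/\alpha_n\to0$ and $\alpha_n$ is nonincreasing.

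**Keywords.** Mixed variational inequalities; resolvent operator; self-adaptive step size; uniformly continuous operators; strong convergence; resonance.

## 1. Introduction

Let $H$ be a real Hilbert space, let $\psi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $G:H\to H$ be monotone and uniformly continuous. We write $MVI(G,\psi)$ for the set of points $x$ with
$$\langle G(x),y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in H.\tag{1.1}$$
Let $S,T:H\to H$ be nonexpansive, with fixed point sets $F(S)$ and $F(T)$. The hierarchical fixed point problem has the solution set
$$\Lambda=\{x\in F(T):\langle x-Sx,y-x\rangle\ge0\ \ \forall y\in F(T)\}.\tag{1.2}$$
Bnouhachem [2] seeks a point of $\Omega=F(S)\cap MVI(G,\psi)\cap\Lambda$. Since $F(S)\cap F(T)\subset\Lambda\subset F(T)$, we have $\Omega=F(S)\cap F(T)\cap MVI(G,\psi)$.

The method of [2] combines the extragradient step [5] with two inertial steps and a viscosity step. Its step size is reduced by a local estimate of the variation of $G$, and may increase by summable amounts $\tau_n$. For Lipschitz operators, such rules keep the step size away from zero [6, 13]. Recent adaptive methods for Lipschitz or locally Lipschitz operators appear in [8, 11], and uniformly continuous operators can be treated with a line search [10].

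Theorem 4.1 of [2] asserts strong convergence for uniformly continuous $G$ without a line search. Its proof uses a positive lower bound on the step sizes, quoted from [1]. Uniform continuity only gives a Lipschitz estimate with an additive error, which does not yield such a bound. Once the step size is small, the increments are its only means of recovery. This raises the question:

*Can the increments be chosen so that the convergence theorem holds?*

Theorem 4.1 below gives a negative answer for **every** summable sequence of increments, provided that the viscosity weights are nonincreasing. The other admissible parameters are arbitrary. In particular, [2, Theorem 4.1] is false as stated. Theorems 4.1 and 4.2 together show that, for a safeguarded method, the critical order of the increments is that of the viscosity weights, which are not summable.

Three earlier works are close to ours. Sun, Zhang and Zhao [12] refute an implicit Lipschitz assumption in the analysis of another method for continuous monotone operators. The preprint [9] treats prescribed vanishing resolvent parameters in viscosity iterations, by comparing the viscosity weight with the square of the parameter. Cominetti, Peypouquet and Sorin [4] show that a suitably oscillating Tikhonov parameter can destroy convergence of a monotone flow, and we borrow this idea of resonance. Here the oscillation cannot be prescribed freely: increases of the step size are bounded in advance, and a small step size can be reduced only near solutions of (1.1).

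## 2. Preliminaries

Write $J_\rho=(I+\rho\partial\psi)^{-1}$. We use four known facts.

**Lemma 2.1.** [3] *The map $J_\rho$ is nonexpansive. For fixed $a,g\in H$, the function $\rho\mapsto\|a-J_\rho(a-\rho g)\|/\rho$ is nonincreasing. The operator $G+\partial\psi$ is maximal monotone, so its graph is sequentially weak–strong closed. Its zero set is $MVI(G,\psi)$.*

**Lemma 2.2.** [14] *For every $\varepsilon>0$ there is $L_\varepsilon>0$ such that $\|G(x)-G(y)\|\le L_\varepsilon\|x-y\|+\varepsilon$ for all $x,y$.*

**Lemma 2.3.** [2, (3.12)] *If $z=J_\rho(a-\rho G(a))$, $u=J_\rho(a-\rho G(z))$ and $x^*\in MVI(G,\psi)$, then*
$$\|u-x^*\|^2\le\|a-x^*\|^2-\|a-z\|^2-\|u-z\|^2+2\rho\langle G(a)-G(z),u-z\rangle.$$

**Lemma 2.4.** [7] *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

## 3. The Methods and Some Properties

Let $h$ be a contraction with constant $k_h<1$. Let $\chi,\gamma_n,\eta_n,\mu_n\in(0,1)$ and $\theta,\varpi,\rho_1,\alpha_n>0$, and let $\beta_n,\delta_n,\epsilon_n,\xi_n,r_n,\tau_n\ge0$. We always assume:

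(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\epsilon_n/\alpha_n\to0$, $\xi_n/\alpha_n\to0$ and $r_n\to0$;

(c) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(d) $0<\liminf\mu_n\le\limsup\mu_n<1$.

**Algorithm 3.1.** [2] Assume $\sum\tau_n<\infty$ and choose $x_0,x_1\in H$.

*Step 1.* Put $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\varpi_n=\min\{\varpi,\xi_n/\|x_n-x_{n-1}\|\}$, with the values $\theta,\varpi$ if $x_n=x_{n-1}$. Set
$$a_n=x_n+(1-\gamma_n)\theta_n(x_n-x_{n-1}),\qquad b_n=x_n+(1-\eta_n)\varpi_n(x_n-x_{n-1}).$$

*Step 2.* Compute $z_n=J_{\rho_n}(a_n-\rho_nG(a_n))$ and $u_n=J_{\rho_n}(a_n-\rho_nG(z_n))$. Put
$$\Theta_n=\frac{\|a_n-z_n\|^2+\|u_n-z_n\|^2}{2\langle G(a_n)-G(z_n),u_n-z_n\rangle},$$
with $\Theta_n=\infty$ if the denominator is not positive.

*Step 3.* Compute $v_n=(1-\mu_n)u_n+\mu_nSu_n$ and $x_{n+1}=\alpha_nh(b_n)+\beta_nv_n+\delta_nTv_n$.

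*Step 4.* Put $\rho_{n+1}=\min\{(\chi+r_n)\Theta_n,\rho_n+\tau_n\}$.

We omit the stopping test $z_n=a_n$ of [2]. It is never met in our counterexample. Set $\bar\chi=(1+\chi)/2$, so that $\chi+r_n\le\bar\chi^2$ for large $n$.

**Algorithm 3.2.** Fix $\bar\rho\ge\rho_1$ and allow arbitrary $\tau_n\ge0$. Make two changes to Algorithm 3.1.

- Call step $n$ *accepted* if $\rho_n\le\bar\chi\Theta_n$. Otherwise it is *rejected*, and $u_n$ is replaced by $a_n$ before Step 3.
- After Step 4, replace $\rho_{n+1}$ by $\min\{\bar\rho,\max\{\alpha_{n+1},\rho_{n+1}\}\}$.

In both methods $\|a_n-x_n\|\le\epsilon_n$ and $\|b_n-x_n\|\le\xi_n$.

The first lemma concerns a forced planar rotation. Its speed increases by prescribed amounts, and we may reduce it only on the imaginary axis.

**Lemma 3.1.** *There are absolute constants $c_0,c_*>0$ with the following property. Let $\{\alpha_n\}$ be nonincreasing, put $\alpha(t)=\alpha_{\lfloor t\rfloor}$, and let $M$ be nondecreasing and constant on each $[n,n+1)$. Let $t_1\ge1$ and $V_1\ge\alpha(t_1)/c_0$. There are times $t_1<\dots<t_{J+1}$ and factors $\kappa_j\in\{0.99,\frac12,\frac1{20}\}$ such that, with*
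$$V(t)=\kappa_jV_j+M(t)-M(t_j)\quad(t_j\le t<t_{j+1}),\qquad V_{j+1}=\kappa_jV_j+M(t_{j+1})-M(t_j),$$
*the complex solution of*
$$w'=-iVw+\alpha(1-w),\qquad w(t_1)=i\alpha(t_1)/V_1,\tag{3.1}$$
*satisfies:*

(i) *$\operatorname{Re}w(t_j)=0$ for $j\le J$, and $\operatorname{Re}w(t_{J+1})\le-c_*$;*

(ii) *$\int_{t_1}^{t_{J+1}}\alpha\le\frac12$, $|w|\le1$ and $V\ge\alpha$;*

(iii) *$\frac{3\pi}2\le\int_{t_j}^{t_{j+1}}V\le\frac{5\pi}2$, and $\sum_{j\le J+1}V_j\le100\big(V_1+M(t_{J+1})-M(t_1)\big)$.*

*Proof.* Call $[t_j,t_{j+1}]$ the $j$th turn. Put $B_j=\alpha(t_j)/V_j$ and $Y_j=B_1+\dots+B_j$. For $t=t_j+s/V_j$ define
$$p(s)=\frac{\alpha(t)}{\alpha(t_j)},\qquad m(s)=\frac{M(t)-M(t_j)}{V_j},\qquad\Gamma=1-p+m,$$
$$\varphi(s)=\int_0^s(\kappa_j+m),\qquad D(s)=\frac{B_jp(s)}{\kappa_j+m(s)}.$$
Then $\Gamma$ is nondecreasing and $D=\alpha/V$ is nonincreasing. The turn will end at some $s_*$ with $\varphi(s_*)\in[3\pi/2,5\pi/2]$. For any such ending, $s_*<160$ and $B_{j+1}=D(s_*)\le20B_j$.

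*Choice of the factor.* We distinguish three types of turns.

**Type I:** $\Gamma(1)\ge1/20$. Take $\kappa_j=0.99$. Then $\Gamma(s_*)\ge1/20$, because $s_*<1$ would force $m(s_*)>3$. Since $p/(1+m)\le1/(1+\Gamma)$, we obtain $B_{j+1}\le B_j/1.03$.

**Type II:** $\Gamma(1)<1/20$ and $\Gamma(20)-\Gamma(1)\ge1/40$. Take $\kappa_j=1/20$. Let $s_1\le20$ be the first point with $\Gamma(s_1)-\Gamma(1)\ge1/40$. Before $s_1$ we have $m<3/40$, so $1/20\le\varphi\le5/2$ on $[1,s_1]$. Across this interval, either $p$ falls by at least $1/80$ or $m$ rises by at least $1/80$. In both cases $D(s_1)\le\frac{79}{80}D(1)$. Also $D(1)\ge B_j$. Hence
$$\int_{(1,s_1]}(1-\cos\varphi)\,d(-D)\ge c_1B_j,\qquad c_1=\frac{1-\cos(1/20)}{80}.\tag{3.2}$$

**Type III:** the remaining case. Take $\kappa_j=1/2$. Then $1<s_*<16$, and $\Gamma<3/40$ on $[0,20]$. Thus $D\ge1.6B_j$ there, and $B_{j+1}\ge1.6B_j$. Moreover $V_{j+1}\ge V_j/2$ and $\alpha(t_{j+1})\ge\alpha(t_j)/2$. The value of $\Gamma(1)$ for the next turn is therefore at most $2(\Gamma(18)-\Gamma(1))<1/20$, so that turn is not of type I.

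A run of type I turns thus begins with the first turn or follows a type II turn. A completed run of type III turns is followed by a type II turn. Summing geometric series gives
$$Y_j\le704\Big(B_1+\sum_{l\le j,\ l\text{ of type II}}B_l+\mathbf 1_{\{j\text{ of type III}\}}B_j\Big).\tag{3.3}$$

*Choice of the endpoint.* Suppose $Y_j\le21c_0$, where $160\cdot21c_0\le1/2$. While $\varphi\le5\pi/2$, we have $\int_{t_1}^t\alpha\le160Y_j\le1/2$. So $E(t)=\exp\int_{t_1}^t\alpha$ lies in $[1,2]$, and $E(t)-E(t_j)\le320B_j$.

Write $E(t_j)w(t_j)=iR_j$ with $R_j$ real, and put $Z(s)=E(t)e^{i\varphi(s)}w(t)$. By (3.1), $dZ=Ee^{i\varphi}D\,d\varphi$. Integration by parts gives
$$\int_0^sD\sin\varphi\,d\varphi=(1-\cos\varphi(s))D(s)+\int_{(0,s]}(1-\cos\varphi)\,d(-D).$$
Together with (3.2), this shows that for $\varphi(s)\in[3\pi/2,5\pi/2]$,
$$\operatorname{Im}Z\ge R_j^*+(1-\cos\varphi)\widehat D,\tag{3.4}$$
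where $\widehat D=E(t_j)D(s)$ and
$$R_j^*=R_j+c_1B_j\mathbf 1_{\{j\text{ of type II}\}}-51200B_j^2.$$

Assume inductively that $R_{l+1}\ge R_l^*$ for $l<j$. We have $R_1=B_1$, and $\widehat D\ge B_j$ in type III. If $c_0$ is small enough, (3.3) yields
$$R_j^*+\widehat D\ge\Big(\frac{c_1}{704}-51200\cdot21c_0\Big)Y_j\ge c_2Y_j,\qquad c_2=\frac{c_1}{1408}.$$
By (3.4), $\operatorname{Re}w\le-c_2Y_j/2$ when $\varphi=3\pi/2$, and $\operatorname{Re}w>0$ when $\varphi=5\pi/2$.

If $Y_j\ge c_0$, put $J=j$ and stop at $\varphi=3\pi/2$. This gives (i) with $c_*=c_0c_2/2$.

Otherwise let $t_{j+1}$ be a zero of $\operatorname{Re}w$ between these two phases. There $\cos\varphi>0$ and $\operatorname{Im}Z=R_{j+1}\cos\varphi$, so (3.4) becomes
$$(R_{j+1}+\widehat D)\cos\varphi\ge R_j^*+\widehat D>0.$$
Hence $R_{j+1}\ge R_j^*$. Also $Y_{j+1}\le21c_0$, so the induction continues.

The process stops. If it did not, the $t_j$ would be bounded by (c), so $V$ would be bounded, and the turns would have lengths bounded below. This is impossible.

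Finally, $|w|\le1$ follows from (3.1), and $\alpha/V\le20B_j\le1$. Summing $V_{j+1}\le0.99V_j+M(t_{j+1})-M(t_j)$ gives (iii). □

We next embed this rotation in a linear iteration. For Algorithm 3.1 put $\bar\rho=\rho_1+\sum\tau_n$. For either algorithm, let $\rho_n^+$ be the next step size when $\Theta_n=\infty$, so that $\rho_n\le\rho_n^+\le\bar\rho$. Call $n$ a *cut* if $\rho_{n+1}<\rho_n^+$.

Let $H=\ell^2\oplus\ell^2\oplus\mathbb R$. Let $e_0,e_1,\dots$ be the usual basis of $\ell^2$, and let $U$ be the right shift. Fix $\lambda\in(0,1]$ with $\lambda^2\bar\rho^2\le\chi/2$. For $1=\sigma_0\ge\sigma_1\ge\dots>0$, put
$$q=\lambda\sum_{j\ge1}2^{-j}e_j,\qquad Ay=\langle y,e_0\rangle q-\langle y,q\rangle e_0,$$
$$T_0e_0=e_0,\qquad T_0e_j=(1-\sigma_j)e_j\quad(j\ge1).$$
Define
$$L(y,y',s)=(Ay,\lambda y',0),\quad T(y,y',s)=(T_0y,y',s),\quad S(y,y',s)=(y,\tfrac12Uy',0).\tag{3.5}$$
Take $\psi=0$, $h\equiv(e_0,e_0,0)$ and $x_0=x_1=(0,e_0,0)$.

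The *linear iteration* consists of Steps 1–3 with $G=L$ and prescribed steps $\rho_n\in(0,\bar\rho]$. Write $x_n=(y_n,y_n',0)$ and $a_n=(\hat y_n,\hat y_n',0)$. Then
$$y_{n+1}=\alpha_ne_0+(\beta_nI+\delta_nT_0)(I-\rho_nA+\rho_n^2A^2)\hat y_n,\tag{3.6}$$
$$y_{n+1}'=\alpha_ne_0+(1-\alpha_n)(1-\lambda\rho_n+\lambda^2\rho_n^2)\big((1-\mu_n)I+\tfrac12\mu_nU\big)\hat y_n'.\tag{3.7}$$

**Lemma 3.2.** *Let $\{\alpha_n\}$ be nonincreasing. The linear iteration has the following properties.*

(i) *It is bounded, uniformly in $\{\sigma_j\}$ and $\{\rho_n\}$, and $y_n'\to0$.*

(ii) *Every $\hat y_n'$ is nonzero. For large $n$ it is not a multiple of any $\hat y_m'$ with $m\ne n$.*

(iii) *Fix $n_1$ and $\rho_*>0$. There is a null sequence $\{\omega_n\}$, independent of $\{\sigma_j\}$ and $\{\rho_n\}$, such that $\|y_n\|\le\omega_n$ whenever $\rho_m\ge\rho_*$ for $n_1\le m<n$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_0,q\}$. The operator $I-\rho A+\rho^2A^2$ is the identity on $\ker\Pi$. On the range of $\Pi$ it is a rotation times a factor whose square is at most $1-\rho^2\|q\|^2/2$. Therefore
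$$\|y_{n+1}\|\le\alpha_n+(1-\alpha_n)\|y_n\|+\epsilon_n,\qquad\|y'_{n+1}\|\le\alpha_n+(1-\mu_n/2)\|y_n'\|+\epsilon_n.$$
This proves (i).

Up to and including the first index with $\alpha_n<1$, we have $\hat y_n'=e_0$. Thereafter (3.7) and the nonnegativity of the inertial coefficient show that the last nonzero coordinate of $y_n'$, and of $\hat y_n'$, advances by one at each step. This proves (ii).

Put $c=\rho_*^2\|q\|^2/2$. If $\rho_n\ge\rho_*$, then
$$\begin{aligned}\|y_{n+1}\|^2&\le(1-\alpha_n)^2\big(\|\hat y_n\|^2-c\|\Pi\hat y_n\|^2\big)+2\alpha_n(1-\alpha_n)\|\Pi\hat y_n\|+\alpha_n^2\\&\le(1-\alpha_n)\|y_n\|^2+C\epsilon_n+(1+1/c)\alpha_n^2.\end{aligned}$$
Here $C$ is uniform by (i). Conditions (b) and (c) give (iii). □

We shall use the following condition, which holds if $\sum\tau_n<\infty$ or $\tau_n/\alpha_n\to0$:

(W) There are finite integer intervals $I_l$ with $\min I_l\to\infty$, $\sum_{I_l}\alpha_n\ge1$ and $\sum_{I_l}\tau_n\to0$.

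**Lemma 3.3.** *Let $\{\alpha_n\}$ be nonincreasing, assume (W), and fix $n_0$. One can choose $\{\sigma_j\}$ and $\{\rho_n\}$, with the given $\rho_1$ and with $\rho_{n+1}\le\rho_n^+$, so that:*

(i) *every cut satisfies $n\ge n_0$ and $\rho_{n+1}\ge\max\{\bar\chi\rho_n,\alpha_{n+1}\}$;*

(ii) *in the linear iteration, $La_n\to0$ along the cuts;*

(iii) *$\liminf\|x_n\|=0$ and $\liminf\langle y_n,e_0\rangle\le-c_*$.*

*Proof.* We proceed in stages $k=1,2,\dots$, and put $\rho_{n+1}=\rho_n^+$ outside them. At the beginning of stage $k$, the numbers $\sigma_1,\dots,\sigma_{k-1}$ and finitely many steps have been fixed. All estimates below are uniform in later choices. The constants $C_k$ may depend on $k$ and $\sigma_{k-1}$.

Write $\lambda\sum_{j\ge k}2^{-j}e_j=f\bar q$ with $\|\bar q\|=1$ and $0<f\le2^{1-k}$. Let $P$ project onto $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. We choose three things, in this order:

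1. a small $\varrho\le\min\{1/k,\bar\rho/3\}$, below the last fixed step size;
2. a late interval $I_l$ with $\sum_{I_l}\tau_n\le\varrho$, whose first index we call $N$;
3. a small $\sigma_k\le\sigma_{k-1}$.

*The step sizes.* Apply Lemma 3.1 with
$$t_1=N,\qquad V_1=f\varrho,\qquad M(t)=f\sum_{n<\lfloor t\rfloor}\tau_n.$$
By part (ii) of that lemma, $N'=\lfloor t_{J+1}\rfloor$ belongs to $I_l$. Consequently
$$V\le2f\varrho,\qquad\sum_jV_j\le200f\varrho,\qquad\int V^2\le\frac{5\pi}2\sum_jV_{j+1}\le1600f\varrho.\tag{3.8}$$

Choose $l_0$ with $\bar\chi^{l_0}\bar\rho\le\varrho/20$, and put
$$\rho_{n+1}=\begin{cases}\max\{\bar\chi\rho_n,\kappa_1\varrho\},&N-l_0\le n<N,\\\max\{\bar\chi\rho_n,V(n+1)/f\},&N\le n<N'.\end{cases}$$
Then $\rho_N=V(N)/f$. By Lemma 3.2(iii), $\max_{N-l_0\le n\le N}\|y_n\|\to0$ as $N\to\infty$. For $N\le n\le N'$ we have $\alpha_n\le V(n)/f\le\rho_n\le2\varrho$. For $N\le n<N'$ we also have $\rho_{n+1}\le\rho_n+\tau_n=\rho_n^+$. Here $V(t_{J+1})$ is read as $V_{J+1}$. Thus (i) holds in this stage if $N$ is large.

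Fix $l_1$ with $\bar\chi^{l_1}\le1/20$. For small $\varrho$, every turn lasts longer than $l_1+2$. Each drop of $V$ is by a factor of at least $1/20$, so the equality $\rho_n=V(n)/f$ is restored within $l_1$ steps. Hence every cut in $[N,N')$ lies within $l_1+1$ of some $t_j$ with $j\le J$.

For the same reason, the nonnegative number $\Delta_n=\rho_n-f^{-1}\int_n^{n+1}V$ vanishes except at no more than $l_1+1$ indices near each $t_j$, where it is at most $V_j/f$. By (3.8),
$$\sum_{N\le n<N'}(\Delta_n+\rho_n^2)\le C_k\varrho.\tag{3.9}$$

*Comparison with the planar equation.* By (3.6),
$$\|Py_{n+1}\|\le(1-\delta_n\sigma_{k-1})\|Py_n\|+C(\rho_n+\epsilon_n).$$
We have $\liminf\delta_n>0$. Also $\sum_{N\le n<N'}(\epsilon_n+\alpha_n^2)=o(1)$, where $o(1)$ refers to $N\to\infty$. Young's convolution inequality and (3.9) give
$$\sum_{N\le n\le N'}\|Py_n\|^2\le C_k\varrho+o(1).\tag{3.10}$$

Put $w_n=\langle y_n,e_0\rangle+i\langle y_n,\bar q\rangle$. Equations (3.6) and (3.1) give, respectively,
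$$w_{n+1}=\alpha_n+(1-\alpha_n)e^{-if\rho_n}w_n+O\big(\rho_n^2+\rho_n\|Py_n\|+\epsilon_n+\sigma_k\big),$$
$$w(n+1)=\alpha_n+(1-\alpha_n)e^{-if\rho_n}w(n)+O\big(\alpha_n^2+\rho_n^2+\Delta_n\big).$$
The common multiplier has modulus at most one, and both initial values are $o(1)$. By (3.9) and (3.10),
$$\max_{N\le n\le N'}|w_n-w(n)|\le C_k\varrho+o(1)+C\sigma_kN'.$$

Also $|w'|\le2\varrho+2\alpha_N$. By Lemma 3.1(i), we can make the three choices so that
$$\|y_N\|\le1/k,\qquad\langle y_{N'},e_0\rangle\le-c_*+1/k,$$
and $|\langle y_n,e_0\rangle|+\|Py_n\|\le1/k$ at every cut of the stage. Finally,
$$\|Ay\|\le|\langle y,e_0\rangle|+\|Py\|+f\|y\|.$$
Together with Lemma 3.2(i), these estimates prove (ii) and (iii). □

It remains to make the adaptive rule produce these step sizes.

**Lemma 3.4.** *Let $n_0$ be large, and take the sequences of Lemma 3.3. There is a monotone, uniformly continuous and weakly sequentially continuous $G:H\to H$, with $G(y,0,0)=(Ay,0,0)$, for which the algorithm generates exactly these step sizes and the linear iteration. Every step satisfies $\rho_n\le\bar\chi\Theta_n$ and $z_n\ne a_n$.*

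*Proof.* Let $e=(0,0,1)$. We seek numbers $g_n\ge0$ and an operator with
$$G(a_n)=La_n+g_ne,\qquad G(z_n)=Lz_n,\qquad\text{where }z_n=a_n-\rho_nLa_n-\rho_ng_ne.\tag{3.11}$$
Since $Le=0$, these values give the same $u_n$ as the linear iteration. Put $P_n=\|La_n\|^2$ and $Q_n=\rho_n^2\|L^2a_n\|^2$. Both are positive by Lemma 3.2(ii), so $z_n\neq a_n$, and
$$\Theta_n=\rho_n\,\frac{P_n+Q_n+2g_n^2}{2(Q_n+g_n^2)}.$$

If $g_n=0$, then $\|L\|\le\lambda$ gives $\chi\Theta_n\ge\chi/(2\rho_n\lambda^2)\ge\bar\rho$. The step is then accepted and the next step size is $\rho_n^+$. We take $g_n=0$ when $n$ is not a cut.

Choose $K$ with $1+1/(2K)\le1/\bar\chi$. At a cut, the value $g_n^2=KP_n$ gives $(\chi+r_n)\Theta_n\le\bar\chi\rho_n$. By the intermediate value theorem, some $g_n\le\sqrt{KP_n}$ gives $(\chi+r_n)\Theta_n=\rho_{n+1}$. By Lemma 3.3(i), this step is accepted and either algorithm returns $\rho_{n+1}$. Lemma 3.3(ii) shows that $g_n\to0$. Put $\bar g=\sup g_n$.

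We now construct $G$. On the second copy of $\ell^2$ use the norm $|y'|_*=(\sum4^{-j}|y'_j|^2)^{1/2}$. The second components of $a_m$ and $z_m$ are $\hat y_m'$ and $(1-\lambda\rho_m)\hat y_m'$, and they tend to zero. By Lemma 3.2(ii), for each cut $n$ the point $\hat y_n'$ has positive $|\cdot|_*$-distance from the set formed by zero and all the other points just listed.

Choose a smooth cutoff $\zeta_n:\ell^2\to[0,1]$, depending only on $|y'-\hat y_n'|_*^2$, that equals one near $\hat y_n'$ and zero near that set. We may take its first two derivatives bounded. Both $\zeta_n$ and $\nabla\zeta_n$ are sequentially weak-to-norm continuous. Put $\zeta_n=0$ when $n$ is not a cut. Choose a strictly decreasing positive null sequence $\{d_n\}$ with
$$(1+\bar g)\sum_nd_n\big(1+\|\nabla\zeta_n\|_\infty+\|\nabla^2\zeta_n\|_\infty\big)\le\lambda.$$

Let $g:\mathbb R\to[0,\bar g]$ be continuous and nondecreasing, zero on $(-\infty,0]$, and such that $g(d_n)=\sup_{m\ge n}g_m$. Such a function exists because $g_n\to0$, and it is uniformly continuous. Choose $d_n'\in[0,d_n]$ with $g(d_n')=g_n$. Define
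$$\zeta=\sum_nd_n'\zeta_n,\qquad\Phi(y',s)=\frac\lambda2\|y'\|^2+\int_0^{s+\zeta(y')}g,\qquad G(y,y',s)=\big(Ay,\nabla\Phi(y',s)\big).$$

The primitive of $g$ is a supremum of affine functions with slopes $c\in[0,\bar g]$. For each such $c$, the function $\frac\lambda2\|y'\|^2+c(s+\zeta(y'))$ is convex. Hence $\Phi$ is convex. Since $A$ is skew, $G$ is monotone.

The formula
$$G(y,y',s)=L(y,y',s)+g(s+\zeta(y'))\,(0,\nabla\zeta(y'),1)$$
gives both continuity properties and the value of $G(y,0,0)$. At $a_n$ we have $g(\zeta)=g_n$ and $\nabla\zeta=0$. At $z_n$ we have $\zeta=0$ and $s\le0$. Thus (3.11) holds, and induction on $n$ completes the proof. □

The last lemma returns to general data.

**Lemma 3.5.** *Let $\Omega\ne\emptyset$, let $\tilde x=P_\Omega h(\tilde x)$, and let $\{x_n\}$ be generated by Algorithm 3.2. Put*
$$D_n=\mathbf 1_{\{n\text{ accepted}\}}\big(\|a_n-z_n\|^2+\|u_n-z_n\|^2\big)+\|Su_n-u_n\|^2+\|Tv_n-v_n\|^2.$$
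*Then $\{x_n\}$ is bounded, and there are $c,C>0$ such that, for large $n$,*
$$\|x_{n+1}-x_n\|\le C(\sqrt{D_n}+\alpha_n),\tag{3.12}$$
$$\|x_{n+1}-\tilde x\|^2\le(1-(1-k_h)\alpha_n)\|x_n-\tilde x\|^2+\alpha_n\ell_n-cD_n,\tag{3.13}$$
*where $\ell_n=2\langle h(\tilde x)-\tilde x,x_{n+1}-\tilde x\rangle+o(1)$.*

*Proof.* The set $\Omega$ is closed and convex, so $\tilde x$ exists and is unique. For large $n$ let $p_n=(\beta_nv_n+\delta_nTv_n)/(1-\alpha_n)$. Apply Lemma 2.3 with the acceptance test, and expand the squared norms of the two convex combinations. By (a) and (d), there is $c'>0$ with
$$\|p_n-\tilde x\|^2\le\|a_n-\tilde x\|^2-c'D_n,\qquad\|p_n-a_n\|\le C\sqrt{D_n}.$$
Since $x_{n+1}=\alpha_nh(b_n)+(1-\alpha_n)p_n$, condition (b) gives
$$\|x_{n+1}-\tilde x\|\le(1-(1-k_h)\alpha_n)\|x_n-\tilde x\|+C\alpha_n.$$
Boundedness and (3.12) follow. Finally,
$$\|x_{n+1}-\tilde x\|^2\le\alpha_nk_h\|b_n-\tilde x\|^2+(1-\alpha_n)\|p_n-\tilde x\|^2+2\alpha_n\langle h(\tilde x)-\tilde x,x_{n+1}-\tilde x\rangle,$$
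which gives (3.13). □

## 4. Convergence Analysis

**Theorem 4.1.** *Fix any parameters satisfying (a)–(d), with $\{\alpha_n\}$ nonincreasing. Consider Algorithm 3.1 with any summable $\{\tau_n\}$, or Algorithm 3.2 with any $\{\tau_n\}$ satisfying (W).*

*On $\ell^2$ there are a monotone, uniformly continuous and weakly sequentially continuous $G$, linear nonexpansive maps $S,T$, a constant map $h$ and initial points such that, with $\psi=0$, we have $\Omega=\{0\}$ and $\{x_n\}$ has no weak limit.*

*Proof.* Condition (W) holds in both cases. The space $\ell^2\oplus\ell^2\oplus\mathbb R$ is isometric to $\ell^2$. Take the data (3.5), the sequences of Lemma 3.3 and the operator of Lemma 3.4.

The set $F(S)\cap F(T)$ is spanned by $(e_0,0,0)$, and $G(te_0,0,0)=(tq,0,0)$. Hence $\Omega=\{0\}$.

The algorithm generates the linear iteration. By Lemma 3.3(iii), one subsequence tends to zero in norm, while $\liminf\langle x_n,(e_0,0,0)\rangle\le-c_*$. So there is no weak limit. □

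**Remark 4.1.** Weak sequential continuity gives $\|G(x)\|\le\liminf\|G(x_n)\|$ whenever $x_n\rightharpoonup x$. The example therefore satisfies assumptions (C1) and (C2) of [2]. Its step sizes under Algorithm 3.1 tend to zero, because $\liminf\rho_n=0$ and $\sum\tau_n<\infty$. Thus [2, Lemma 3.1] fails as well. The example does not affect the Lipschitz case.

**Theorem 4.2.** *Let $H$ be any real Hilbert space, let $G,\psi,S,T$ be as in Section 1, and let $\Omega\ne\emptyset$. Assume (a)–(d) and $\tau_n/\alpha_n\to\infty$. Then Algorithm 3.2 converges strongly to $\tilde x=P_\Omega h(\tilde x)$.*

*Proof.* Divide the positive integers into consecutive intervals $W_j$ with $1\le\sum_{W_j}\alpha_n\le2$. By (3.13), the sums $\sum_{W_j}D_n$ are bounded. The residual
$$R(x)=\|x-J_{\bar\rho}(x-\bar\rho G(x))\|$$
is uniformly continuous. We claim that for every $\eta>0$,
$$\sum_{n\in W_j,\ R(x_n)\ge4\eta}\alpha_n\longrightarrow0.\tag{4.1}$$

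Choose $d>0$ so that $|R(x)-R(y)|\le\eta$ when $\|x-y\|\le d$, and put
$$\phi_n=\max\big\{0,\,1-d^{-1}\operatorname{dist}(x_n,\{R\ge4\eta\})\big\}.$$
Thus $\phi_n>0$ implies $R(x_n)\ge3\eta$. Fix $K\ge1$. All indices below are taken sufficiently large.

*Recovery of the step size.* Suppose $R(x_n)\ge2\eta$. Then $R(a_n)\ge\eta$, and Lemma 2.1 gives
$$\|a_n-z_n\|\ge\eta\rho_n/\bar\rho.\tag{4.2}$$
Also $\Theta_n\ge\|a_n-z_n\|/\|G(a_n)-G(z_n)\|$. Apply Lemma 2.2 with $\varepsilon=\chi\eta/(2(K+1)\bar\rho)$. With $\rho_0=\min\{\bar\rho,\chi/(2L_\varepsilon)\}$, we obtain
$$\chi\Theta_n\ge\min\{\rho_0,(K+1)\rho_n\}.$$
Since $\rho_n\ge\alpha_n$ and $\tau_n\ge K\alpha_n$, it follows that
$$\rho_{n+1}\ge\min\{\rho_0,\rho_n+K\alpha_n\}.\tag{4.3}$$
If this step is rejected, then $(\chi+r_n)\Theta_n<\bar\chi\rho_n$, and so
$$\rho_0\le\rho_{n+1}\le\bar\chi\rho_n.\tag{4.4}$$

*Counting rejected steps.* Choose $l$ with $\bar\chi^l\bar\rho<\rho_0$. Suppose that $\phi_n>0$ and that $n$ is rejected. If $R(x_m)<2\eta$ for some $n<m\le n+l$, then $\|x_m-x_n\|>d$. Otherwise (4.4) forces an accepted step in this range with $\rho_m\ge\rho_0$. By (3.12) in the first case and (4.2) in the second, $\sum_{m=n}^{n+l}D_m$ is bounded below by a positive constant.

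Hence each $W_j$ contains at most $N_1$ rejected indices with $\phi_n>0$, where $N_1$ is independent of $j$. Choose $0<\rho_*\le\min\{1,\rho_0\}$ with $N_1\rho_*^2\le1$.

*Proof of (4.1).* Put $m_n=0$ at the first index of $W_j$, and define
$$m_{n+1}=\begin{cases}\min\{\rho_*,m_n+K\alpha_n\},&\phi_n>0,\\0,&\phi_n=0.\end{cases}$$
By (4.3), $m_n\le\rho_n$. Using (4.2) at the accepted steps, we get
$$\sum_{n\in W_j,\ \phi_n>0}m_n^2\le1+(\bar\rho/\eta)^2\sum_{W_j}D_n\le C_\eta,\tag{4.5}$$
with $C_\eta$ independent of $K$ and $j$. Summation by parts, (3.12) and the Cauchy–Schwarz inequality give
$$\sum_{W_j}(m_{n+1}-m_n)\phi_n\le1+\frac Cd\sum_{n\in W_j,\ \phi_n>0}(m_n+K\alpha_n)(\sqrt{D_n}+\alpha_n)\le C_\eta'+o(1),$$
where $C_\eta'$ is also independent of $K$.

Every term on the left is nonnegative. It equals $K\alpha_n\phi_n$ unless $\phi_n>0$ and $m_n>\rho_*/2$. By (4.5) there are boundedly many such exceptions, so their total weight tends to zero. Therefore
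$$\limsup_j\sum_{W_j}\alpha_n\phi_n\le C_\eta'/K.$$
Letting $K\to\infty$ proves (4.1).

*Conclusion.* Suppose that $R(x_n)\to0$, $D_n\to0$ and $x_n\rightharpoonup\hat x$ along a subsequence. With $\bar x_n=J_{\bar\rho}(x_n-\bar\rho G(x_n))$,
$$(x_n-\bar x_n)/\bar\rho+G(\bar x_n)-G(x_n)\in(G+\partial\psi)(\bar x_n),$$
and the left side tends to zero. The points $\bar x_n,u_n,v_n,x_{n+1}$ all have the weak limit $\hat x$. Lemmas 2.1 and 2.4 give $\hat x\in\Omega$, so $\limsup\ell_n\le0$ along the subsequence.

Thus, for each $\varepsilon>0$, there is $\eta>0$ such that $\ell_n\le\varepsilon$ for all large $n$ with $R(x_n)<4\eta$ and $D_n\le\eta$. Each $W_j$ contains boundedly many indices with $D_n>\eta$. Since $\{\ell_n\}$ is bounded, (4.1) yields
$$\sum_{W_j}\alpha_n\max\{\ell_n,0\}\to0.$$

Let $X_j$ be the value of $\|x_n-\tilde x\|^2$ at the first index of $W_j$. By (3.13), $X_{j+1}\le e^{-(1-k_h)}X_j+o(1)$, and $\|x_n-\tilde x\|^2\le X_j+o(1)$ throughout $W_j$. Hence $x_n\to\tilde x$. □

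## 5. Examples

**Example 5.1.** The experiments in [2] use $\alpha_n=1/(2(n+3))$ and $\tau_n=(n+1)^{-1.1}$. For these sequences and any admissible inertial parameters, Theorem 4.1 gives a divergent instance of each algorithm. With the same weights and $\tau_n=(n+1)^{-0.9}$, Algorithm 3.2 converges on every problem covered by Theorem 4.2. It still uses two values of $G$ and two resolvents per iteration.

**Example 5.2.** Let $\alpha_n=(n+1)^{-a}$ and $\tau_n=(n+1)^{-b}$, where $0<a\le1$ and $b\ge0$. Algorithm 3.2 converges on all such problems if $b<a$, and diverges on some problem in $\ell^2$ if $b>a$. Summable increments have $b>1$, so they always lie in the second range.

## 6. Conclusions

With nonincreasing viscosity weights, no choice of summable increments makes the method of [2] converge for all monotone, uniformly continuous operators in $\ell^2$. In the counterexample every extragradient step moves no farther from the solution. Divergence comes from a resonance between the step size and the viscosity term. For the safeguarded method, increments of larger order than the weights guarantee strong convergence. Increments of smaller order do not, when the weights are nonincreasing.

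We have not decided the borderline case $\tau_n\asymp\alpha_n$, or whether some nonmonotone sequence of weights works with summable increments. The construction uses infinitely many dimensions and gives no Hölder exponent for $G$.
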